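# On the Limit of Actualization: When Hidden States Are Spread, Low-Information Adaptation Is a Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding fixed vectors to the hidden states of a language model often recovers most of what fine-tuning gains. When must this happen? We perturb the pretrained weights with Gaussian noise and measure an adaptation by its Kullback–Leibler divergence $K$ from that noise. Suppose that the centered hidden states of different inputs are spread over $D$ effective dimensions. We prove that an input-independent shift of the noisy base model, one vector per matrix and position, then matches the expected score of the adapted model up to $O(\sqrt{(K+1)/D})$. For a single forward pass, this holds for all architectures and weights, with no smoothness assumption. For autoregressive generation, we lose a factor logarithmic in the Lipschitz constant and the number of weights.

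For Lipschitz networks of width $d$ and bounded depth and context, with concentrated inputs, non-degenerate hidden states and small noise, we show that $D$ is of order $d$. If such a network makes a single pass and ends in a wide linear layer, this is the exact order of the threshold at a fixed relative noise level. With $o(d)$ nats, no adaptation beats shifts by a constant on any task. With $O(d)$ nats, some task is solved on which all shifts up to the size of the hidden states fail.

## 1 Introduction

A pretrained model can be adapted by changing its weights or by adding fixed vectors to its hidden states. A weight update is far more flexible, because it can treat every input differently. Gröger, Wen and Brbić (2026) found on 18 language models that little of this flexibility is needed. Replacing the output of a trained LoRA by its average over inputs retains about 85% of the gain, and one trained vector per layer performs as well as LoRA. In their terms, the base model holds a skill in *potentiality* and a shift *actualizes* it. They propose the same explanation for neural thickets, the task experts that Gan and Isola (2026) find by perturbing weights at random.

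These findings are empirical, and they have exceptions. Early in pretraining, LoRA produces behaviors that trained shifts do not. So when must an adaptation reduce to a shift, and what does it cost to do more? We answer by comparing two numbers: the information that the adaptation puts into the weights, and the *spread* of the hidden states across inputs.

> **The actualization threshold.** If the hidden states on a task have spread $D$, an adaptation that carries far fewer than $D$ nats acts on the noisy base model as an input-independent shift. For generation, $D$ is divided by a logarithmic factor.

We prove this in two steps. Under the spread condition, the score of a perturbed model is nearly determined by the component of the perturbation that all inputs share (Theorem 1). The effect of the adaptation on that component can then be replaced by a shift (Theorem 2). For the wide Lipschitz networks of Section 4, we derive the spread condition from properties of the inputs and the pretrained weights (Theorem 3). For those that make a single pass and end in a wide linear layer, we determine the threshold up to a constant factor (Theorem 4).

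A small update has a small input-specific component, so one might try to argue by continuity. That argument pays for the Lipschitz constant of the whole network. It also says nothing about random experts, whose input-specific component can be as large as the shared one and can change many answers. Our proofs use a different fact: a network sees its weights only through matrix–vector products. Apart from the mean, different inputs multiply the weights by different vectors. Information stored away from the mean therefore reaches only a small share of the inputs.

## 2 Shared components and the spread of hidden states

**Models.** A model has pretrained matrices $W_1,\dots,W_m$ that may be adapted, with $p$ entries in total. It uses them in $N$ *calls*, in a fixed order $j_1,\dots,j_N$ that includes every matrix. At call $s$, it computes a hidden state $z_s$ from the input $x$ and the earlier answers, and receives the answer

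$$a_s=(W_{j_s}+\sigma G_{j_s})\,z_s+b_s. \tag{1}$$

Here $G=(G_1,\dots,G_m)$ is a weight perturbation, $\sigma>0$ is its scale, and $b=(b_1,\dots,b_N)$ is a *shift*. The output $y$ is a function of $x$ and the answers. All these functions are arbitrary Borel maps. They contain the attention, the nonlinearities and any frozen weights.

A task is a distribution of inputs together with a score $f(x,y)\in[0,1]$. Labels and decoding randomness may be included in $x$. We write

$$S(G,b)=\mathbb E_x f(x,y),\qquad S(G)=S(G,0).$$

We abbreviate $G_{j_s}z_s$ to $Gz_s$. Unmarked norms are Euclidean or Frobenius norms.

A model is *single-pass* if the states sent to $W_j$ depend only on $x$ and the answers of $W_1,\dots,W_{j-1}$. Classification and the scoring of a given text are single-pass. Generation reuses each matrix after sampling a token. We set

$$\Lambda=\begin{cases}1&\text{for a single-pass model,}\\ \log(e+\ell p)&\text{otherwise,}\end{cases}$$

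where $\ell$ is the Lipschitz constant of $S$ on the ball $\|G\|\le4\sqrt p$. A bound on $\ell$ that is exponential in the depth thus gives a bound on $\Lambda$ that is linear in the depth.

**Adaptations.** Let $\gamma$ be the standard Gaussian law of $G$. The *noisy base model* has weights $W+\sigma G$ with $G\sim\gamma$. An *adaptation* is any law $Q$ of $G$ whose *information* $K=\mathrm{KL}(Q\,\|\,\gamma)$ is finite. There are three main examples.

1. *A fixed update.* Any update $\Delta$, such as one from LoRA or full fine-tuning, evaluated under the weight noise gives $Q=\mathcal N(\Delta/\sigma,I)$. Then $K=\|\Delta\|^2/(2\sigma^2)$.
2. *Random search.* Selecting one of $n$ random perturbations by any rule gives $Q\le n\gamma$. Then $K\le\log n$.
3. *Bayesian fine-tuning.* For a total training loss $\mathcal L\ge0$, the posterior $Q\propto e^{-\mathcal L}\gamma$ has $K\le\mathbb E_\gamma\mathcal L$, by Jensen's inequality.

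**The shared component.** Gröger et al. split an update into its action on the mean hidden state and a remainder. A perturbation of early layers moves the means of later layers, so we let the centers move too. A *centering* chooses each center $\mu_s$ as a Borel function of $\xi_1,\dots,\xi_{s-1}$, where $\xi_s=G\mu_s$. It never sees the input. We call $\xi=(\xi_1,\dots,\xi_N)$ the *shared component* of $G$.

The natural choice is $\mu_s=\mathbb E[z_s\mid\xi_1,\dots,\xi_{s-1}]$, averaged over $x$ and $G\sim\gamma$. One may also use a single center for all calls to a matrix. Theorems 1 and 2 hold for any choice. We write

$$\Phi(G)=\mathbb E_\gamma[\,S\mid\xi\,]$$

for the expected score of a fresh perturbation with the same shared component as $G$.

**Spread.** Run the model with perturbation $G$ and no shift. Let $\Pi_j$ project onto the span of the centered states $z_s-\mu_s$ sent to matrix $j$. Let $P_j$ project onto the span of their centers. The *overlap* is

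$$\kappa(G)=\max_j\big\|\mathbb E_x\Pi_j\big\|_{\rm op}+\mathbb P_x\Big(\max_j\|P_j\Pi_j\|_{\rm op}^2>\tfrac12\Big). \tag{2}$$

The first term is small when no direction is used by many inputs. With one call per matrix, it is the top eigenvalue of the second-moment matrix of the centered states, scaled to unit length. The second term is the share of inputs whose centered span comes within $45^\circ$ of the span of the centers.

For $1\le D\le p$, we say that the model has **spread $D$**, for the given inputs and centering, if

$$\gamma\big(\kappa(G)>1/D\big)\le e^{-D}.$$

Spread does not depend on the score or on the adaptation. If a matrix with $d$ columns receives $T$ linearly independent centered states on each input, then $D\le d/T$. The condition is therefore useful only when the varying part of the context is short compared with the width.

**Theorem 1 (The shared component determines the score).** *There are absolute constants $c,C>0$ such that, for every model with spread $D$, every score and every $\varepsilon>0$,*

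$$\gamma\big(|S-\Phi|\ge\varepsilon\big)\le C\exp(-c\,\varepsilon^2D/\Lambda).$$

*For a single-pass model, the right side can be replaced by $3e^{-\varepsilon^2D}$. Every adaptation with information $K$ satisfies*

$$\mathbb E_Q(S-\Phi)^2\le C\Lambda(K+1)/D.$$

When $\Lambda(K+1)\ll D$, we can thus take a typical adapted model, keep its shared component, and redraw everything else. The expected score barely changes.

## 3 Actualizing with a shift

Theorem 1 still compares two weight perturbations, and each of them adds a different vector for each input. The next result replaces the adaptation by vectors that are exactly the same for all inputs.

**Theorem 2 (Low-information adaptation is a shift).** *Consider a model with spread $D$ and an adaptation $Q$ with information $K$. There is a shift $b(G)$, depending on the base noise but not on the input or the score, such that every score satisfies*

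$$\Big|\mathbb E_{G\sim Q}\,S(G)-\mathbb E_{G\sim\gamma}\,S\big(G,b(G)\big)\Big|\le C\sqrt{\frac{\Lambda(K+1)}{D}},$$

*where $C$ is an absolute constant. The shift has the form $b_s=\sigma U\mu_s$, where $U=U(G)$ satisfies $\mathbb E_\gamma\|U\|^2\le2K$ and the $\mu_s$ are the centers of $G+U$. For a fixed update $\Delta$, it is $b_s=\Delta\mu_s$.*

**One shift serves all scores.** For a single-pass model, the theorem bounds the total variation distance between the two joint laws of input and output. The shifted model thus reproduces the mistakes of the adapted model as well as its accuracy.

**Relation to the shift adapter.** Calls with the same matrix and center receive the same vector. If spread holds with one center per matrix, the shift is constant across positions. For a fixed update, it is then the shared-component intervention of Gröger et al., applied to the noisy base model with the centers in place of the means. If, in addition, the adapted matrices are the MLP output projections that write to the residual stream, it is a shift adapter with one vector per block.

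## 4 The limit of actualization

We now give a class of networks in which spread can be proved and the threshold can be located. The pretrained weights need not be random.

**Wide networks.** Fix $B\ge1$. A model with its input distribution is a *wide network* of width $d$ if the following hold.

- **(W1) Size.** There are at most $B$ calls. Every $W_j$ has at most $Bd$ rows and columns, and $\|W_j\|_{\rm op}\le B$.
- **(W2) Concentration.** The input lies in a Euclidean space, and each 1-Lipschitz function of it has variance at most $B$. Each $z_s$ is a $B$-Lipschitz function of $(x,a_1,\dots,a_{s-1})$.
- **(W3) Non-degeneracy.** Let $z_s^0$ be the hidden states at the pretrained weights, and put $\phi_s=z_s^0-\mathbb E_xz_s^0$. Then $\mathbb E_x\|z_s^0\|^2\le Bd$. For each $j$, the matrix $(\mathbb E_x\langle\phi_s,\phi_r\rangle)$, indexed by the calls to $W_j$, is at least $(d/B)I$.

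Gaussian inputs and their Lipschitz images have the required concentration. The Lipschitz condition holds for MLPs and residual networks with Lipschitz activations and bounded operator norms. It also holds when such MLPs are adapted inside a pre-norm transformer with a fixed normalization stabilizer, boundedly many heads and attention logits scaled by $1/d$. It does not cover gated MLPs or the usual logit scaling. For those, spread remains a hypothesis.

**Theorem 3 (Spread grows with width).** *There are $\tau_0,c,d_0>0$, depending only on $B$, such that every wide network with $d\ge d_0$ and $\sigma\le\tau_0/\sqrt d$ has spread $cd$ for some centering.*

**What lies beyond potentiality.** We define the potentiality of a task as the best score that a shift up to the size of the hidden states can reach:

$$\mathrm{Pot}=\mathbb E_{G\sim\gamma}\sup_{\|b\|\le B\sqrt d}S(G,b).$$

**Theorem 4 (The threshold has the order of the width).** *Consider a single-pass wide network with output $y=a_N$. Suppose that the last call is the only call to its matrix, and that this matrix has at least $d/B$ rows. There are $\tau_0,d_0,C$, depending only on $B$, such that the following hold for $d\ge d_0$ and $\sigma=\tau/\sqrt d$ with $0<\tau\le\tau_0$.*

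*(a) For every score and every adaptation,*

$$\mathbb E_QS\le\mathrm{Pot}+C\sqrt{(K+1)/d}.$$

*(b) There is a score with $\mathrm{Pot}\le0.01$ for which a fixed update with $K\le Cd/\tau^2$ reaches $\mathbb E_QS\ge0.99$.*

Both parts hold for every network in the class. At a fixed relative noise level $\tau$, the cheapest capabilities that lie a constant beyond potentiality cost $\Theta(d)$ nats.

## 5 Implications of the actualization threshold

**Implications for learning from few examples.** Given $n$ independent examples, let $Q_n\propto\exp\big(\sum_i f(x_i,y_i(G))\big)\gamma$ be the Gibbs posterior, where $y_i(G)$ is the output on $x_i$. This learner adapts every entry of $W_1,\dots,W_m$.

**Corollary 5.** *In the setting of Theorem 4, every score and training set satisfy $\mathbb E_{Q_n}S\le\mathrm{Pot}+C\sqrt{(n+1)/d}$. For the score in Theorem 4(b), the mean of $\mathbb E_{Q_n}S$ over training sets is at least $0.85$ once $n\ge100\,Cd/\tau^2$.*

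The same algorithm thus only actualizes with $o(d)$ examples, and can acquire a new capability with $O(d)$ examples.

**Implications for neural thickets.** Let $\rho(t)=\gamma(S\ge t)$ be the density of experts at level $t$. The set $\{\Phi\ge t\}$ is a region in the space of shared components.

**Corollary 6.** *For a model with spread $D$ and any $\varepsilon>0$,*

$$\gamma(\Phi\ge t+\varepsilon)-Ce^{-c\varepsilon^2D/\Lambda}\ \le\ \rho(t)\ \le\ \gamma(\Phi\ge t-\varepsilon)+Ce^{-c\varepsilon^2D/\Lambda}.$$

*If $\rho=\rho(t)>0$, a shift $b_s=\sigma U\mu_s$ with $\mathbb E\|U\|^2\le2\log(1/\rho)$ gives the noisy base model an expected score of at least $t-C\sqrt{\Lambda\log(e/\rho)/D}$.*

Gröger et al. observed that experts are more frequent for behaviors with larger actualizing regions. Under spread, the first statement makes this quantitative, with size measured by Gaussian volume. The second shows how little of a random expert is needed. Its perturbation has squared norm about $p$, while the update that generates the shift has expected squared norm at most $2\log(1/\rho)$.

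**Implications for low-rank adaptation.** Spread fails when a few directions dominate the variation between inputs. A version of the argument still applies, with a low-rank update in place of the shift.

**Proposition 7.** *Consider any model that calls each matrix at most $T$ times, any adaptation with information $K$, and any integer $k\ge1$. There is a random update $U$, coupled with $G\sim\gamma$, such that $\operatorname{rank}U_j\le kT$ for all $j$, $\mathbb E\|U\|^2\le2K$, and every score satisfies*

$$|\mathbb E_QS-\mathbb E\,S(G+U)|\le\sqrt{K/(2k)}.$$

## 6 Related work

**From weight updates to shifts.** Wang et al. (2025) observed that some single-layer LoRAs act as steering vectors. Piontkovskaia and Nikolenko (2026) extract steering vectors from selected random perturbations. Adila et al. (2026) and Kunda et al. (2026) relate weight updates to activation changes at first order. Cai et al. (2026) give sufficient conditions for a shared shift in a local, Fisher-weighted approximation. Theorems 1 and 2 use no local expansion. Williams et al. (2024) show that biases alone make sufficiently wide random networks universal. Our question concerns a given model and a given adaptation.

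**Information and mean activations.** The information $K$ is the description length of noisy weights (Hinton and van Camp, 1993). The second half of Corollary 5 uses the standard PAC-Bayes oracle inequality (Catoni, 2007). Donoway et al. (2026) use a different description length to distinguish elicitation from teaching. Mean activations are known to create the largest curvature directions in linear and random networks (LeCun et al., 1991; Karakida et al., 2019), which is the local intuition behind our results. Assumption (W2) follows the data model of Seddik et al. (2020).

**Concentration and queries.** The single-pass bound is a layered Gaussian analogue of the read-$k$ inequality of Gavinsky et al. (2015). It rests on the Brascamp–Lieb inequality, for which we repeat the proof of Lehec (2014). Beck et al. (2012) prove concentration for discrete decision forests. Our bound for generation combines a revealment estimate in the spirit of Schramm and Steif (2010) with stochastic localization (Eldan, 2013). We also use Gaussian conditioning as in Bolthausen (2014). The idea of fixing a few queries so that the rest looks random is known in cryptography as presampling (Unruh, 2007).

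## 7 Conclusion

When hidden states are spread, an adaptation with little information can do little more than a shift. For the networks of Theorem 4, doing more costs an amount of information proportional to the width, and that amount suffices.

The results have limits. The comparison is with the noisy base model, and Theorem 2 compares averages over that noise. We have not measured spread in language models, and the LoRAs of Gröger et al. may carry more information than our bound allows. We do not explain why pretraining makes the potentiality of natural tasks high. We also do not know whether the factor $\Lambda$ is necessary.

## A Proofs

**Notation and tools.** Products of tuples are taken matrix by matrix, so $U\Pi=(U_j\Pi_j)_j$. Besides textbook inequalities, we use three facts.

- **(F1) Entropy inequality.** For bounded $g$, $\mathbb E_Qg\le\mathrm{KL}(Q\|\gamma)+\log\mathbb E_\gamma e^g$. Taking $g=D\mathbf 1_E$ shows that $\gamma(E)\le e^{-D}$ implies $Q(E)\le(\mathrm{KL}(Q\|\gamma)+1)/D$.
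- **(F2) Boué and Dupuis (1998).** For a standard Brownian motion $X$ and bounded Borel $g$,
$$\log\mathbb Ee^{g(X_1)}=\sup_u\mathbb E\Big[g\Big(X_1+\int_0^1u_t\,dt\Big)-\frac12\int_0^1\|u_t\|^2dt\Big],$$
where $u$ ranges over progressively measurable square-integrable drifts.
- **(F3) Talagrand (1996).** If the increasing map $\psi$ sends $Z\sim\mathcal N(0,1)$ to a law $\nu$, then $\mathbb E(\psi(Z)-Z)^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$.

### A.1 Gaussian queries

A tuple $R$ is *standard Gaussian on subspaces $E_j$* if all its rows are independent and those of $R_j$ are standard Gaussian in $E_j$. A *query procedure* chooses $v_s\in E_{j_s}$ as a Borel function of the earlier replies and receives the reply $Rv_s$.

Its *directions* $e_s$ are obtained by applying Gram–Schmidt to the queries, separately for each matrix. We put $e_s=0$ when $v_s$ adds nothing to the span. The first $s$ replies carry the same information as $Re_1,\dots,Re_s$. Let $\Pi'_j$ project onto the span of all queries to $R_j$.

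**Lemma 8 (Unqueried directions stay Gaussian).** *Given the earlier replies, $Re_s$ is standard Gaussian whenever $e_s\ne0$. Given all replies, $R(I-\Pi')$ is standard Gaussian on the orthogonal complements of the queries in the $E_j$. For fixed $U$,*

$$\mathbb E[\langle U,R\rangle\mid\text{replies}]=\langle U\Pi',R\rangle,\qquad \mathbb E\langle U\Pi',R\rangle^2=\mathbb E\|U\Pi'\|^2. \tag{3}$$

*Proof.* Suppose that, given the first $s-1$ replies, $R$ is standard Gaussian on the complements of the first $s-1$ queries. The vector $e_s$ is determined by those replies and lies in one of the complements. So $Re_s$ is independent of the restriction of $R$ to the remaining directions, and both are standard Gaussian if $e_s\neq0$. Induction gives the first two claims, and they give the first identity.

For the second identity, $\langle U\Pi',R\rangle=\sum_s\langle Ue_s,Re_s\rangle$ is a sum of martingale differences with conditional variances $\|Ue_s\|^2$. ∎

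### A.2 Concentration when inputs query different directions

Let $R$ be standard Gaussian on subspaces $E_j$. For each input $x$, run a query procedure whose output $f(x,R)\in[0,1]$ depends only on $x$ and the replies. Put $F(R)=\mathbb E_xf(x,R)$. Fix $\alpha>0$, and call $R$ *good* if $\mathbb E_x\Pi'_j\preceq\alpha I$ for all $j$. Let $\delta$ be the probability that $R$ is not good.

**Lemma 9.** *(a) If the procedures are single-pass, then*

$$\mathbb P(|F-\mathbb EF|\ge\varepsilon)\le2e^{-2\varepsilon^2/\alpha}+\delta.$$

*(b) In general, let $X$ be a Brownian motion with $X_1=R$. Put $F_t(\theta)=\mathbb EF(\theta+\sqrt{1-t}\,R')$, where $R'$ is a fresh copy of $R$. For $0<\eta<1$,*

$$\mathbb P\big(|F_{1-\eta}(X_{1-\eta})-\mathbb EF|\ge\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2}{\alpha\log(1/\eta)}\Big)+\frac\delta\alpha.$$

**Proof idea.** In a single pass we reveal one matrix at a time, and the queries to the next matrix are then fixed. In general no such order exists. We instead reveal all weights gradually. The noise that remains limits how strongly the average score can react to the next increment.

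*Proof of (a).*

*Step 1: one matrix.* Let $\Gamma_x$ be fixed orthogonal projections with $\mathbb E_x\Gamma_x\preceq\alpha I$. Let $g_x$ be uniformly bounded and jointly Borel, and let $Z$ be standard Gaussian. We claim the Brascamp–Lieb inequality

$$\log\mathbb E\exp\big(\alpha^{-1}\mathbb E_xg_x(\Gamma_xZ)\big)\le\alpha^{-1}\mathbb E_x\log\mathbb Ee^{g_x(\Gamma_xZ)}. \tag{4}$$

Apply (F2) to the left side. Since $\|u_t\|^2\ge\alpha^{-1}\mathbb E_x\|\Gamma_xu_t\|^2$, the value of any drift $u$ is at most

$$\alpha^{-1}\mathbb E_x\,\mathbb E\Big[g_x\Big(\Gamma_x\Big(X_1+\int_0^1\Gamma_xu_t\,dt\Big)\Big)-\frac12\int_0^1\|\Gamma_xu_t\|^2dt\Big].$$

Applying (F2) again for each $x$, with the drift $\Gamma_xu$, proves (4).

*Step 2: all matrices.* For real $\lambda$, put

$$g_{j,x}=\log\mathbb E\big[e^{\lambda f(x,R)}\mid R_1,\dots,R_j\big].$$

Let $I_j$ indicate that $\mathbb E_x\Pi'_i\preceq\alpha I$ for all $i\le j$, with $I_0=1$. In a single pass, $\Pi'_j$ and $I_j$ depend on $R$ only through $R_1,\dots,R_{j-1}$. Also, $g_{j,x}$ depends on $R_j$ only through $R_j\Pi'_j$.

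Apply (4) to the projections $R_j\mapsto R_j\Pi'_j$. It shows that $I_j\exp(\alpha^{-1}\mathbb E_xg_{j,x})$ is a supermartingale in $j$. Together with Hoeffding's lemma, this gives

$$\mathbb E\big[I_me^{\lambda F/\alpha}\big]\le\exp\big(\alpha^{-1}\mathbb E_xg_{0,x}\big)\le\exp\big((\lambda\,\mathbb EF+\lambda^2/8)/\alpha\big).$$

Markov's inequality with $\lambda=\pm4\varepsilon$ proves (a). ∎

*Proof of (b).* Let $\delta_t=\mathbb P(R\text{ is not good}\mid X_t)$, a nonnegative martingale with mean $\delta$. For $t<1$, the function $F_t$ is smooth. Differentiating the Gaussian density gives, for a unit tuple $U$ with rows in the $E_j$,

$$\langle\nabla F_t(\theta),U\rangle=\frac1{\sqrt{1-t}}\,\mathbb E_{x,R'}\Big[\Big(f\big(x,\theta+\sqrt{1-t}\,R'\big)-\tfrac12\Big)\langle U,R'\rangle\Big].$$

For fixed $x$ and $\theta$, the run is a query procedure on $R'$ with the same queries. By (3), we may replace $\langle U,R'\rangle$ by $\langle U\Pi',R'\rangle$. At $\theta=X_t$, the second moment of this variable is $\mathbb E_{x,R'}\|U\Pi'\|^2\le\alpha+\delta_t$. Cauchy–Schwarz yields

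$$\|\nabla F_t(X_t)\|^2\le\frac{\alpha+\delta_t}{4(1-t)}.$$

Stop the martingale $F_t(X_t)$ at the first time that $\delta_t\ge\alpha$. By Doob's inequality, this happens with probability at most $\delta/\alpha$. Up to time $1-\eta$, the stopped martingale has quadratic variation at most $v=\frac\alpha2\log(1/\eta)$. It starts at $\mathbb EF$, so it deviates from $\mathbb EF$ by $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2v)}$. ∎

### A.3 The shared component determines the score

We first record a geometric fact. Let $\Pi$ project onto a subspace $V$, and let $P$ be an orthogonal projection with $\|P\Pi\|_{\rm op}^2\le\frac12$. Then $I-P$ maps $V$ bijectively onto $V'=(I-P)V$, and its inverse $J:V'\to V$ has $\|J\|_{\rm op}^2\le2$. For an orthonormal basis $(e_i)$ of $V'$ and any vector $u$,

$$\sum_i\langle u,Je_i\rangle^2=\|J^\top\Pi u\|^2\le2\|\Pi u\|^2. \tag{5}$$

*Proof of Theorem 1.*

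*Step 1: condition on the shared component.* The centering is a query procedure on $G$. By Lemma 8, given $\xi$ we have $G=A+R$, where $A=GP$ is fixed and $R$ is standard Gaussian on the complements of the centers. The model is then a query procedure on $R$, with queries

$$(I-P)z_s=(I-P)(z_s-\mu_s).$$

Its average output is $F(R)=S(A+R)$, and $\mathbb EF=\Phi$.

Take a unit vector $u$ with $P_ju=0$. If $\|P_j\Pi_j\|_{\rm op}^2\le\frac12$, then $\langle u,Je_i\rangle=\langle u,e_i\rangle$, so (5) gives $\|\Pi'_ju\|^2\le2\|\Pi_ju\|^2$. Otherwise we use $\|\Pi'_ju\|^2\le1$. Hence $\mathbb E_x\Pi'_j\preceq2\kappa(G)I$. Lemma 9 therefore applies with $\alpha=2/D$, and the average of $\delta$ over $\xi$ is at most $e^{-D}$.

We may assume $\varepsilon\le1$. For a single-pass model, Lemma 9(a) gives the bound $2e^{-\varepsilon^2D}+e^{-D}\le3e^{-\varepsilon^2D}$.

*Step 2: remove the smoothing.* For other models, take $\eta=(e+\ell p)^{-2}<\frac14$, so that $\log(1/\eta)=2\Lambda$. A standard Gaussian vector of dimension at most $p$ has norm above $2\sqrt p$ with probability at most $e^{-p/2}$. Outside an event of total probability $2e^{-p/2}$, we thus have $\|G\|\le2\sqrt p$ and $\|X_1-X_{1-\eta}\|\le2\sqrt{\eta p}$.

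In that case, whenever $\|R'\|\le2\sqrt p$, the point $A+X_{1-\eta}+\sqrt\eta R'$ lies within $4\sqrt{\eta p}$ of $G$ and inside the ball of radius $4\sqrt p$. Therefore

$$|S(G)-F_{1-\eta}(X_{1-\eta})|\le4\ell\sqrt{\eta p}+e^{-p/2}\le5/\sqrt p.$$

For $\varepsilon\ge10/\sqrt p$, Lemma 9(b) now gives

$$\gamma(|S-\Phi|\ge\varepsilon)\le2e^{-\varepsilon^2D/(16\Lambda)}+\tfrac D2e^{-D}+2e^{-p/2}.$$

Since $D\le p$ and $\varepsilon\le1\le\Lambda$, this has the stated form. For smaller $\varepsilon$, we have $\varepsilon^2D/\Lambda\le100$, and the claim holds once $C$ is large enough.

*Step 3: change the measure.* Integrating the tail bound gives $\mathbb E_\gamma\exp\big(cD(S-\Phi)^2/(2\Lambda)\big)\le1+C$. The last claim follows from (F1). ∎

### A.4 Replacing the adaptation by a shift

**Proof idea.** We first add to the base noise a small update $U$ that gives its shared component the adapted law. We then replace $Uz_s$ by the constant $U\mu_s$. The difference $U(z_s-\mu_s)$ is hidden by the noise in the remaining directions.

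**Lemma 10 (Transport along queries).** *Fix a query procedure on $G$ and a law $Q$ with information $K$. There is a Borel map $U$ with the following properties, where $G\sim\gamma$, $\hat G=G+U(G)$, and $P$ projects onto the queries made on $\hat G$.*

1. *$U=UP$ and $\mathbb E\|U\|^2\le2K$.*
2. *The replies on $\hat G$ have the same law as the replies under $Q$.*
3. *There is a $\sigma$-field $\mathcal F$ that determines $U$ and these replies, given which $\hat G(I-P)$ is standard Gaussian on the complements of the queries.*

*If $Q=\mathcal N(\Delta/\sigma,I)$, then $U=\Delta P/\sigma$.*

*Proof.* List in order the coordinates of the vectors $\zeta_s=Ge_s$ with $e_s\ne0$. Under $\gamma$, each is standard Gaussian given the earlier ones. By the chain rule and data processing, their conditional laws under $Q$ have total expected divergence at most $K$ from $\mathcal N(0,1)$.

Now draw $G\sim\gamma$ and build a sequence $\zeta$ recursively. Given $\zeta_1,\dots,\zeta_{s-1}$, let $e_s$ be the direction that the procedure would choose after these values. Query $\zeta'_s=Ge_s$. Send each coordinate of $\zeta'_s$ in turn through the increasing map onto its conditional law under $Q$, given the coordinates of $\zeta$ built so far. This defines $\zeta_s$. If $e_s=0$, put $\zeta_s=0$. These maps are given by conditional quantiles, so they are jointly Borel.

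The construction is itself a query procedure on $G$. By Lemma 8, each $\zeta'_s$ with $e_s\neq0$ is conditionally standard Gaussian. Hence $\zeta$ has its law under $Q$, and (F3) gives $\mathbb E\sum_s\|\zeta_s-\zeta'_s\|^2\le2K$. Put

$$U_j=\sum_{s:\,j_s=j}(\zeta_s-\zeta'_s)e_s^\top.$$

Then $\hat Ge_s=\zeta_s$. By induction, the original procedure run on $\hat G$ chooses exactly the directions $e_s$. This proves claims 1 and 2. Claim 3 is Lemma 8 with $\mathcal F$ generated by $\zeta'$, because $\hat G(I-P)=G(I-P)$.

For $Q=\mathcal N(\Delta/\sigma,I)$, the conditional law of $\zeta_s$ is $\mathcal N(\Delta e_s/\sigma,I)$. Hence $\zeta_s-\zeta'_s=\Delta e_s/\sigma$. ∎

*Proof of Theorem 2.*

*Step 1: match the shared component.* Apply Lemma 10 to the centering, and put $b_s=\sigma U\mu_s$. For a fixed update, this equals $\Delta\mu_s$.

The shared component of $\hat G$ has its law under $Q$. Given that component, $\hat G$ has its conditional law under $\gamma$. So the law of $\hat G$ has information at most $K$, and $\mathbb ES(\hat G)=\mathbb E_Q\Phi$. By Theorem 1,

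$$|\mathbb E_QS-\mathbb ES(\hat G)|\le\sqrt{C\Lambda(K+1)/D}. \tag{6}$$

*Step 2: write both models as one procedure.* Condition on $\mathcal F$ and $x$. Write $\hat G=A+R$ with $A=\hat GP$, and put $\tilde z_s=z_s-\mu_s$. Since $R\mu_s=0$,

$$\hat Gz_s=Az_s+R\tilde z_s,\qquad Gz_s+U\mu_s=Az_s+(R-U)\tilde z_s.$$

The model with perturbation $\hat G$ and the shifted model thus run the same procedure with queries $\tilde z_s$. The first run is answered by $R$, and the second by $R-U$.

*Step 3: compare the runs.* Suppose that the spans of the queries so far, including the current one, satisfy the angle condition of (5). Let $e_s$ now denote the Gram–Schmidt directions of the vectors $(I-P)\tilde z_s$, and put $w_s=Je_s$. The nonzero $w_s$ form bases of the query spans. The procedure can therefore be viewed as observing the replies to the $w_s$.

These observations are $Re_s$ in the first run and $Re_s-Uw_s$ in the second. By Lemma 8, their conditional laws are $\mathcal N(0,I)$ and $\mathcal N(-Uw_s,I)$ when $e_s\ne0$.

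Define the cost of a run as $\chi=\sum_s\|Uw_s\|^2$, with $\chi=\infty$ if the angle condition fails. If it does not fail, applying (5) to each row of $U$ gives

$$\chi\le2\|U\Pi\|^2. \tag{7}$$

Stop just before the first reply at which the angle condition fails or the accumulated cost would exceed 1. Both events are known before that reply. Let $\beta$ be the expectation of $\min(1,\chi)$ in the first run. By the chain rule, the divergence of the first stopped run from the second is at most $\beta/2$. The first run stops early with probability at most $\beta$. By Pinsker's inequality, the total variation distance between the full runs is at most

$$\beta+\tfrac12\sqrt\beta\le\tfrac32\sqrt\beta.$$

*Step 4: average.* By (2) and (7), $\mathbb E_x\min(1,\chi)\le\kappa(\hat G)(1+2\|U\|^2)$. By (F1), the event $\kappa(\hat G)>1/D$ has probability at most $(K+1)/D$. Hence

$$\mathbb E\beta\le\frac{1+4K}{D}+\frac{K+1}{D}=\frac{5K+2}{D}.$$

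Jensen's inequality gives $|\mathbb ES(\hat G)-\mathbb ES(G,b)|\le\frac32\sqrt{(5K+2)/D}$. Together with (6), this proves the theorem. ∎

### A.5 Wide networks are spread

In this subsection and the next, $C$ depends only on $B$ and may change from line to line. We write $\sigma=\tau/\sqrt d$ with $\tau\le1$.

*Proof of Theorem 3.*

*Step 1: Lipschitz bounds.* Let $\mathcal E$ be the event that $\|G_j\|_{\rm op}\le(2\sqrt B+\sqrt2)\sqrt d$ for all $j$. It has probability at least $1-Be^{-d}$. On $\mathcal E$, induction over the calls shows that the states and answers are $C$-Lipschitz in $(x,b)$. For $b=0$, it also gives

$$\|z_s-z_s^0\|\le C\tau\max_r\|z_r^0\|. \tag{8}$$

By (W2), the covariance of $z_s$ over inputs has operator norm at most $C$. Its mean $\bar z_s(G)$ lies in a fixed ball of radius $C\sqrt d$ around the origin.

*Step 2: centers that track the means.* We construct centers in this ball and constants $C_s$ so that the events

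$$\mathcal E_1=\mathcal E,\qquad\mathcal E_{s+1}=\mathcal E_s\cap\{\|\bar z_s-\mu_s\|\le C_s\}$$

satisfy $\gamma(\mathcal E_s\setminus\mathcal E_{s+1})\le e^{-d}$.

Suppose that the first $s-1$ centers are defined. Take $G,G'\in\mathcal E_s$ with the same $\xi_1,\dots,\xi_{s-1}$. For $r<s$ we have $(G-G')\mu_r=0$, so their answers satisfy

$$a_r-a'_r=(W+\sigma G')(z_r-z'_r)+\sigma(G-G')(z_r-\mu_r).$$

On $\mathcal E_s$, the second-moment matrix of $z_r-\mu_r$ has operator norm at most $C$. The last term thus has root mean square at most $C\sigma\|G-G'\|$ over inputs. Induction on $r$ gives

$$\|\bar z_s(G)-\bar z_s(G')\|\le C\sigma\|G-G'\|.$$

Given $\xi_1,\dots,\xi_{s-1}$, the tuple $G$ is standard Gaussian on an affine subspace. By Kirszbraun's theorem, $\bar z_s$ extends from the part of $\mathcal E_s$ in this subspace to a $C\sigma$-Lipschitz map $h$ on the whole subspace. The Gaussian Poincaré inequality, applied to each coordinate, gives $\mathbb E\|h-\mathbb Eh\|^2\le Cd\sigma^2\le C$. Gaussian concentration then gives $\|h-\mathbb Eh\|\le C$ except with conditional probability $e^{-d}$.

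Projecting $\mathbb Eh$ onto the ball from Step 1 does not increase its distance to $\bar z_s$ on $\mathcal E_s$. So for a suitable $C_s$, some point $\mu$ of a fixed dense sequence in the ball satisfies

$$\gamma\big(\mathcal E_s\cap\{\|\bar z_s-\mu\|>C_s\}\mid\xi_1,\dots,\xi_{s-1}\big)\le e^{-d}.$$

Let $\mu_s$ be the first such point. This choice is Borel.

*Step 3: the centered states do not collapse.* Each $\|\phi_s\pm\phi_r\|$ and each $\|z_s^0\|$ has variance at most $C$ and second moment at most $Cd$. By Chebyshev's inequality and polarization, all but a fraction $C/d$ of the inputs have two properties:

- $\max_s\|z_s^0\|\le C\sqrt d$;
- every $\langle\phi_s,\phi_r\rangle$ with $j_s=j_r$ is within $d/(2B^2)$ of its mean.

Call these inputs *regular*. By (W3) and $N\le B$, their Gram matrices $(\langle\phi_s,\phi_r\rangle)$ are at least $\frac d{2B}I$.

Fix $G\in\mathcal E_{N+1}$, and let $Z_j$ have the columns $z_s-\mu_s$ with $j_s=j$. On a regular input, (8) shows that each column is within $C\tau\sqrt d+C$ of $\phi_s$. For small $\tau_0$ and large $d_0$, it follows that $Z_j^\top Z_j\succeq\frac d{4B}I$, and hence $\Pi_j\preceq\frac{4B}dZ_jZ_j^\top$. Since $\|\mathbb E_xZ_jZ_j^\top\|_{\rm op}\le C$, we obtain $\|\mathbb E_x\Pi_j\|_{\rm op}\le C/d$.

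Finally, $P_j$ has rank at most $B$, so

$$\mathbb P_x\big(\|P_j\Pi_j\|_{\rm op}^2>\tfrac12\big)\le2\operatorname{tr}(P_j\,\mathbb E_x\Pi_j)\le C/d.$$

Thus $\kappa(G)\le C/d$ except with probability $2Be^{-d}$. The covariance of $z_s^0$ has trace at least $d/B$ and operator norm at most $C$, so $p\ge d/C$. The network therefore has spread $cd$ for small $c$ and large $d$. ∎

### A.6 The threshold

*Proof of Theorem 4(a).* Apply Theorem 2 with the centering of Theorem 3. Its centers have norm at most $C\sqrt d$, so $\|b\|\le C\|U\|$. By Markov's inequality, $\|b\|>B\sqrt d$ with probability at most $\min(1,CK/d)\le\sqrt{CK/d}$. Hence $\mathbb E_\gamma S(G,b(G))\le\mathrm{Pot}+\sqrt{CK/d}$, and the claim follows. ∎

**Proof idea for (b).** The task asks the output to correlate with a random linear image of the last hidden state. A small multiple of that linear map solves it. Shifts have only $O(d)$ parameters, which limits the correlation they can produce.

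*Proof of Theorem 4(b).* Let $O$ be a standard Gaussian matrix with the shape of the last matrix, and let $q\ge d/B$ be its number of rows. Put $\phi=\phi_N$. For a constant $M$, define

$$f_O(x,y)=\mathbf 1\{\langle O\phi(x),y\rangle\ge Md\}.$$

*Step 1: shifts fail.* For a vector-valued function $w$ of the input, put $|w|_O=(\mathbb E_x\langle O\phi,w\rangle^2)^{1/2}$. Suppose that $\|w(x)\|\le r$ for all $x$. Then $\mathbb E_O|w|_O^2\le Bd\,r^2$. Moreover, $O\mapsto|w|_O$ is a seminorm bounded by $r(\mathbb E_x\|O\phi\|^2)^{1/2}\le Cr\|O\|$, so it is $Cr$-Lipschitz. By Gaussian concentration, any family of at most $e^H$ such functions satisfies

$$\mathbb E_O\max_w|w|_O\le Cr(\sqrt d+\sqrt H). \tag{9}$$

Fix $G\in\mathcal E$, and let $y_b(x)$ be the output under the shift $b$. For all $x$, we have $\|y_b(x)-y_{b'}(x)\|\le C\|b-b'\|$.

The ball $\|b\|\le B\sqrt d$ has dimension at most $B^2d$. For $k\ge1$, it has a net of resolution $2^{-k}B\sqrt d$ with at most $e^{Ckd}$ points. For $k=0$, we use the net $\{0\}$. Write $y_b-y_0$ as a telescoping sum along the nearest net points. Applying (9) to the links at each level gives

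$$\mathbb E_O\sup_b|y_b-y_0|_O\le\sum_{k\ge1}C2^{-k}\sqrt d\,\sqrt{kd}\le Cd.$$

In addition,

$$\mathbb E_O\mathbb E_x|\langle O\phi,y_0\rangle|\le\mathbb E_x\|\phi\|\|y_0\|\le Cd. \tag{10}$$

Markov's inequality over $x$ now gives $\mathbb E_O\mathrm{Pot}\le C/M+Be^{-d}$.

*Step 2: an update succeeds.* Add $\Delta=(16B^2M/d)\,O$ to the last matrix. This leaves $z_N$ unchanged, so

$$\langle O\phi,y\rangle=\langle O\phi,y_0\rangle+\frac{16B^2M}{d}\langle O\phi,Oz_N\rangle. \tag{11}$$

Take $G\in\mathcal E$ and a regular input, and expand

$$\langle\phi,z_N\rangle=\|\phi\|^2+\langle\phi,\mathbb E_xz_N^0\rangle+\langle\phi,z_N-z_N^0\rangle.$$

The first term is at least $d/(2B)$. The second has mean zero and variance at most $Cd$ over all inputs, so it exceeds $-d/(8B)$ outside a fraction $C/d$ of them. By (8), the third is at least $-C\tau d\ge-d/(8B)$ for small $\tau_0$. Thus $\langle\phi,z_N\rangle\ge d/(4B)$ on all but a fraction $C/d$ of the inputs.

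For such $G$ and $x$, the variable $\langle O\phi,Oz_N\rangle$ has mean $q\langle\phi,z_N\rangle\ge d^2/(4B^2)$. Its variance is at most $2q\|\phi\|^2\|z_N\|^2\le Cd^3$. So the second term of (11) is at least $2Md$ except with probability $C/d$. By (10), the first term is at least $-Md$ except with probability $C/M$. Hence

$$\mathbb E_O(1-\mathbb E_QS)\le C/M+C/d.$$

*Step 3: fix the task.* Choose $M$ and then $d_0$ so that the bounds of Steps 1 and 2 are at most $0.004$. By Markov's inequality, each of the events $\mathrm{Pot}>0.01$ and $\mathbb E_QS<0.99$ has probability at most $0.4$ over $O$. The event $\|O\|^2>10B^2d^2$ has probability at most $0.1$. Some $O$ avoids all three. For this $O$, we have $\|\Delta\|^2\le C$, so $K=\|\Delta\|^2/(2\sigma^2)\le Cd/\tau^2$. ∎

### A.7 The implications

*Proof of Corollary 5.* The posterior corresponds to the loss $\mathcal L=\sum_i(1-f(x_i,y_i))\le n$. So $K\le n$, and Theorem 4(a) gives the first claim.

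For the second, let $\hat S$ be the empirical score. Let $Q^*$ be the adaptation of Theorem 4(b), with information $K^*$. The law $Q_n$ maximizes $n\,\mathbb E_Q\hat S-\mathrm{KL}(Q\|\gamma)$. Together with (F1), this gives

$$n\,\mathbb E_{Q^*}\hat S-K^*\le n\,\mathbb E_{Q_n}\hat S-\mathrm{KL}(Q_n\|\gamma)\le n\,\mathbb E_{Q_n}S+\log\mathbb E_\gamma e^{n(\hat S-S)}.$$

Average over the training set. By Jensen's inequality and Hoeffding's lemma, the last term contributes at most $n/8$. The mean score is therefore at least $0.99-1/8-K^*/n\ge0.85$. ∎

*Proof of Corollary 6.* The two inequalities follow directly from Theorem 1. For the last claim, apply Theorem 2 to $Q=\gamma(\,\cdot\mid S\ge t)$, which has information $\log(1/\rho)$. ∎

*Proof of Proposition 7.* Run the model with one perturbation on $k$ independent inputs, and record the inputs and all answers. The divergence of this record under $Q$ from its law under $\gamma$ is at most $K$. By the chain rule, some run $i\le k$ has expected conditional divergence at most $K/k$, given the earlier runs.

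Once their inputs are fixed, the first $i-1$ runs form a query procedure with at most $kT$ queries per matrix. Apply Lemma 10 to it. The resulting $U$ has the stated rank and norm.

Under $G+U$, the first $i-1$ runs have their law under $Q$, and run $i$ has its conditional law under $\gamma$. The divergence of the first $i$ runs under $Q$ from those under $G+U$ is therefore at most $K/k$. Pinsker's inequality, applied to the score of run $i$, completes the proof. ∎
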